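\documentclass[11pt]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}

\def\R{\mathbb R}
\newcommand{\pt}[2]{[#1\,{:}\,#2]}

\title[Scoring rules in terms of one score]{An integral representation of many-outcome scoring rules in terms of one score}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
For any finite number of outcomes, we determine which functions can be the score of one outcome in a proper
scoring rule, and we represent all the rules having that score. No continuity is assumed and infinite scores
are allowed. It follows that a continuous real-valued proper scoring rule is determined, up to additive
constants, by any one of its scores. The representation extends to any set of prescribed real-valued scores.
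\end{abstract}
\sloppy

\maketitle

Let $\Delta$ be the simplex of probability vectors on the outcomes $0,1,\dots,m$, where $m\ge1$, and let
$e_0,\dots,e_m$ be its vertices. By a \emph{proper scoring rule} we mean a map
$S:\Delta\to[-\infty,\infty)^{m+1}$, finite on the interior of $\Delta$, such that
$$
	p\cdot S(p)\ge p\cdot S(q)\qquad(p,q\in\Delta),
$$
where $0\cdot(-\infty)=0$. It is \emph{strictly} proper if equality forces $p=q$. Taking $q$ in the interior
shows that $p\cdot S(p)$ is always finite. We write $S=(T,F)$, where $T$ is the score of outcome $0$ and
$F=(F_1,\dots,F_m)$, and call $F$ a \emph{completion} of $T$.

The classical representation of McCarthy~\cite{McCarthy} and Savage~\cite{Savage} produces all the scores at
once, as
\begin{equation}\label{eq:savage}
	S_i(p)=G(p)+(e_i-p)\cdot G'(p),
\end{equation}
from a convex $G$ and a subgradient $G'$; see \cite{GR,Waggoner} for infinite scores. For two outcomes there
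is also Schervish's mixture representation~\cite{Schervish}, which does not carry over to more
outcomes~\cite{WVR}, and either of two differentiable scores determines the other up to a constant
(see~\cite{RW}). Pruss~\cite{Pruss} recently gave an integral formula for the completions of a monotone $T$ on
two outcomes, with no continuity assumption. When all scores but one are prescribed, the missing score acts as
a payment, and its existence is a matter of cyclic monotonicity, as in Rockafellar~\cite{Rockafellar} and
Rochet~\cite{Rochet}. Several missing scores act as payments that depend on a signal. For such payments on
arbitrary type spaces, Rahman~\cite{Rahman} has a dual existence criterion, stated in terms of strategies of
misreporting.

Here we extend Pruss's theorem to any number of outcomes. Monotonicity no longer suffices: for instance, minus
the Euclidean distance from the truth has no completion once there are three outcomes. We find the condition
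that must be added, and describe all completions on the whole closed simplex.

Let $Y$ be the face of $\Delta$ opposite $e_0$, viewed as the set of probability vectors in $\R^m$, and let
$\bar y$ be its barycenter. Write $(u,y)$ for the point $ue_0+(1-u)y$. Call $T$ \emph{admissible} if
$u\mapsto T(u,y)$ is non-decreasing and integrable on $[0,1]$ for every $y\in Y$. For such $T$, put
$$
	A_t(y)=\int_0^1\frac{(t-T(u,y))^+}{(1-u)^2}\,du\in[0,\infty]\quad(t\in\R),\qquad A_{-\infty}=0.
$$
Convexity of a function $H:Y\to[-\infty,\infty)$ is defined by the usual inequality. A vector
$f\in[-\infty,\infty)^m$ \emph{lies below} $H$ if $z\cdot f\le H(z)$ for all $z\in Y$. It \emph{supports} $H$
at $y$ if moreover $y\cdot f=H(y)$. A \emph{control} is a function $h:Y\to\R$ such that $h-A_t$ is convex for
every $t\in[-\infty,\infty)$. In particular, controls are convex. Finally, let $V_0=0$ and
$$
	V_{n+1}(y)=\sup\bigl\{\lambda(A_t+V_n)(y')+(1-\lambda)(A_t+V_n)(y'')-A_t(y)\bigr\},
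$$
the supremum being over all $t\in[-\infty,\infty)$ with $A_t(y)<\infty$ and all decompositions
$y=\lambda y'+(1-\lambda)y''$ in $Y$ with $0<\lambda<1$. The trivial decomposition shows that $V_n$ increases
to a limit $V:Y\to[0,\infty]$, which depends on $T$ alone.

\begin{thm}\label{thm:main}
A function $T:\Delta\to[-\infty,\infty)$ has a completion if and only if it is admissible and
$V(\bar y)<\infty$. In that case $-V$ is a control, and the completions are as follows.

Take any control $h$, and any convex $g:Y\to\R$ such that $g\ge h$, with $g(y)=h(y)$ whenever
$T(0,y)>-\infty$. Put $H_{-\infty}=g$ and
$$
	H_t(y)=h(y)-\int_0^1\frac{(t-T(u,y))^+}{(1-u)^2}\,du\qquad(t\in\R).
$$
For $u<1$ let $F(u,y)$ be any vector supporting $H_{T(u,y)}$ at $y$, and let $F(e_0)$ be any vector lying below
$H_{T(e_0)}$. Such vectors exist, and $F$ is a completion of $T$. Every completion arises in this way from
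exactly one pair $(h,g)$.
\end{thm}

If $m=1$, then $Y$ is a point, $V=0$ and $h$ is a constant. We get
$$
	F(u)=h-\frac{uT(u)}{1-u}+\int_0^u\frac{T(v)}{(1-v)^2}\,dv\qquad(0<u<1),
$$
which is Pruss's formula. The bound $H_{T(1)}$ on $F(1)$ is $F(1-)$ if $T$ is continuous at $1$, and is
$-\infty$ if not. Theorem~\ref{thm:main} also supplies two adjustments that the statement in \cite{Pruss} needs
when $T(0)=-\infty$. First, $T$ must be integrable, so that $-1/u$, for example, has no completion. Second,
$F(0)=g$ may exceed $F(0+)=h$.

For three outcomes, and for quasi-concave scores on any number of outcomes, no iteration is needed. If $m=2$,
identify $Y$ with $[0,1]$. Given a partition $\pi=\{0=z_0<\dots<z_N=1\}$ and $0<j<N$, write
$$
	\delta_ja=\frac{a(z_{j+1})-a(z_j)}{z_{j+1}-z_j}+\frac{a(z_{j-1})-a(z_j)}{z_j-z_{j-1}}
$$
for the change of slope of a function $a$ at $z_j$, and let
$$
	d_j=\sup\{\delta_jA_t: t\in[-\infty,\infty),\ A_t(z_j)<\infty\}\in[0,\infty].
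$$

\begin{thm}\label{thm:explicit}
Let $T$ be admissible and let $\tau=T(e_0)$.

\textup{(a)} If $m=2$, then $T$ has a completion if and only if
\begin{equation}\label{eq:variation}
	\sup_\pi\sum_j z_j(1-z_j)\,d_j<\infty.
\end{equation}
In that case $V(y)=\sup_\pi\sum_j(\min(y,z_j)-yz_j)\,d_j$, and the controls are exactly the functions $\psi-V$
with $\psi:[0,1]\to\R$ convex.

\textup{(b)} Let $m$ be arbitrary. Suppose that the sets $\{T\ge s\}$ are convex and that $T(u,y)\to\tau$ as
$u\to1$ for each $y$. For $s<\tau$ put $X_s(y)=\inf\{u/(1-u):u<1,\ T(u,y)\ge s\}$, and let
$$
	J(y)=\int_{-\infty}^{\tau}\Bigl(\sum_{j=1}^m y_jX_s(e_j)-X_s(y)\Bigr)\,ds.
$$
Then $T$ has a completion if and only if $J(\bar y)<\infty$, and in that case $V=J$.
\end{thm}

A convex function can always be added to a control, so for $m\ge2$ completions are far from unique. A weak
continuity requirement at the single point $e_0$ pins down the control. Say that $F$ is \emph{radially
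continuous} if $F(e_0)$ is finite and $y\cdot F(u,y)\to y\cdot F(e_0)$ as $u\to1$ for each $y$. For real
$t\le\tau=T(e_0)$, let
$$
	B_t(y)=\int_0^1\frac{\tau-\max(T(u,y),t)}{(1-u)^2}\,du.
$$
By $\nabla B_t$ we mean the gradient, with $t$ held fixed, of the extension of $B_t$ to $[0,\infty)^m$ that is
homogeneous of degree one.

\begin{thm}\label{thm:cont}
An admissible $T$ has a radially continuous completion if and only if every $B_t$ is finite and convex. If $F$
is such a completion, then at each interior point $(u,y)$ of $\Delta$ where $(T,F)$ is continuous, the following
gradient exists and
$$
	F(u,y)=F(e_0)+\nabla B_t(y),\qquad t=T(u,y).
$$
\end{thm}

One can also prescribe several scores. For the next theorem only, let $\Delta$ be the simplex on $k+m$ outcomes,
with $k,m\ge1$. Let $E$ and $Y$ be the faces spanned by the first $k$ and the last $m$ vertices, and let $T$
list the first $k$ scores. For $x\in[0,\infty)^k$ and $y\in Y$, let $\pt xy$ be the point of $\Delta$
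proportional to the concatenation of $x$ and $y$.

\begin{thm}\label{thm:several}
A function $T:\Delta\to\R^k$ has a completion if and only if the following hold.
\begin{enumerate}
\item[(i)] $\sum_{i=1}^n(x^{i+1}-x^i)\cdot T\pt{x^i}y\le0$ for all $y\in Y$ and all cycles
$x^1,\dots,x^n,x^{n+1}=x^1$ in $[0,\infty)^k$.
\item[(ii)] $w\cdot T(w)\ge w\cdot T(q)$ for all $w\in E$ and $q\in\Delta$.
\item[(iii)] $V(\bar y)<\infty$, where $V$ and controls are now defined from $A_{-\infty}=0$ and
$$
	A_t(y)=\sup_{w\in E}\int_0^1\frac{\bigl(w\cdot t-w\cdot T(uw+(1-u)y)\bigr)^+}{(1-u)^2}\,du\qquad(t\in\R^k).
$$
\end{enumerate}
In that case $F$ is a completion if and only if, for some control $h$, each $F\pt xy$ supports
$h-A_{T\pt xy}$ at $y$, and $F(w)$ lies below $h-A_{T(w)}$ for each $w\in E$. If $m=2$ and \textup{(i)} and
\textup{(ii)} hold, so do the conclusions of Theorem~\ref{thm:explicit}\textup{(a)}.
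\end{thm}

When $m=1$, condition (iii) is automatic, and we are back in the situation of Rockafellar and Rochet. We do not
treat infinite prescribed scores when $k\ge2$. Returning to a single prescribed score, we have these
consequences.

\begin{cor}\label{cor:cont}
Two continuous real-valued proper scoring rules that share the score of one outcome differ by a constant vector.
A continuous $T:\Delta\to\R$ is the first score of such a rule if and only if it is admissible, every $B_t$ is
finite and convex, and $(u,y)\mapsto\nabla B_{T(u,y)}(y)$ is defined and uniformly continuous on the interior of
$\Delta$.
\end{cor}

\begin{cor}\label{cor:strict}
Suppose $T$ has a completion. It has one that makes $(T,F)$ strictly proper if and only if $T(\cdot,y)$ is
strictly increasing for every $y$.
\end{cor}

\begin{cor}\label{cor:dist}
Let $m\ge2$, let $\phi:[0,\infty)\to[0,\infty)$ be non-decreasing with $\phi(0+)=0$, and let $|\cdot|$ be the
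Euclidean norm. Then $T(p)=-\phi(|p-e_0|)$ has a completion if and only if
$\int_0^1\phi(r)r^{-2}\,dr<\infty$. In particular, for $\alpha>0$ the score $-|p-e_0|^\alpha$ has a completion
exactly when $\alpha>1$.
\end{cor}

\begin{cor}\label{cor:dc}
Given $X:Y\to[0,\infty)$, let $T(u,y)$ be $1$ if $u\ge(1-u)X(y)$ and $0$ otherwise. Then $T$ has a completion if
and only if $X$ is a difference of two real-valued convex functions on $Y$.
\end{cor}

So any general criterion must include a test for differences of convex functions of $m-1$ variables. Three other
ways of simplifying the theorems are ruled out by the next result.

\begin{prop}\label{prop:sharp}
Let $m\ge2$.

\textup{(a)} On any finite subset of $\Delta$, an admissible real-valued $T$ agrees with some function that has
a completion.

\textup{(b)} For each interior $p$ there are smooth proper scoring rules $(T,F)$ and $(T^N,F^N)$, all equal
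outside one compact subset of the interior of $\Delta$, with $|F_1^N(p)-F_1(p)|/\sup|T^N-T|\to\infty$.

\textup{(c)} If $m\ge3$, there is a $T$ with a completion, but with no control $h_0$ such that $h-h_0$ is convex
for every control $h$.
\end{prop}

By (a) and Corollary~\ref{cor:dist}, the existence of a completion cannot be expressed by conditions that each
involve finitely many values of $T$, as monotonicity and cyclic monotonicity do. By (b), the differentiation in
Theorem~\ref{thm:cont} cannot be replaced by integration of $\tau-T$ against a measure that is locally finite in
the interior, as it can for two outcomes. By (c), the description of the controls in
Theorem~\ref{thm:explicit}(a) stops at three outcomes.

We need three lemmas. The first is standard (compare~\cite{Waggoner}).

\begin{lem}\label{lem:support}
If $H:Y\to[-\infty,\infty)$ is convex and $H(y)$ is finite, then some vector supports $H$ at $y$.
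\end{lem}

\begin{proof}
Let $Z$ be the face of $Y$ that has $y$ in its relative interior. Every point of $Z$ occurs in a decomposition
of $y$, so $H$ is finite on $Z$. A finite convex function has a subgradient at each relative interior point of
its domain \cite[Theorem~23.4]{Rockafellar}. Hence there is an affine $\ell\le H$ on $Z$ with $\ell(y)=H(y)$.
Take $f_j=\ell(e_j)$ if $e_j\in Z$, and $f_j=-\infty$ otherwise.
\end{proof}

The second lemma adapts the martingale construction that Kalton, Konyagin and Vesel\'y
\cite[Lemma~2.4]{KKV} use for a single difference of convex functions. The term ``control'' comes from the same
literature.

\begin{lem}\label{lem:control}
A control exists if and only if $V(\bar y)<\infty$. In that case $-V$ is the largest control that vanishes at
the vertices of $Y$.
\end{lem}

\begin{proof}
For a real-valued $U$, the function $-U$ is a control exactly when
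\begin{equation}\label{eq:super}
	U(y)\ge\lambda(A_t+U)(y')+(1-\lambda)(A_t+U)(y'')-A_t(y)
\end{equation}
for all $y$, all $t$ with $A_t(y)<\infty$, and all decompositions of $y$.

Let $h$ be a control. After subtracting a linear function we may assume that $h$ vanishes at the vertices. Then
$V_0=0\le-h$ by convexity, and \eqref{eq:super} with $U=-h$ gives $V_n\le-h$ by induction. So $V\le-h<\infty$.

In the other direction, letting $n\to\infty$ in the definition of $V_{n+1}$ shows that $U=V$ satisfies
\eqref{eq:super}. Suppose $V(\bar y)<\infty$. Since $V\ge0$ and every point of $Y$ occurs in a decomposition of
$\bar y$, the case $t=-\infty$ shows that $V$ is finite everywhere. So $-V$ is a control. It vanishes at the
vertices because they have only trivial decompositions.
\end{proof}

The third lemma identifies $A_t$ as a partial Legendre transform (compare \cite[\S33]{Rockafellar}). We pass to
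the odds $x=u/(1-u)$, writing $\pt xy=(xe_0+y)/(1+x)$ for $x\ge0$. An admissible $T$ is finite at $\pt xy$ for
$x>0$, and the integral
$$
	\Phi(x,y)=\int_0^xT\pt sy\,ds
$$
is finite and continuous in $x\ge0$.

\begin{lem}\label{lem:conj}
Let $T$ be admissible. For real $t$,
\begin{equation}\label{eq:conj}
	A_t(y)=\sup_{x\ge0}\,\bigl(tx-\Phi(x,y)\bigr),
\end{equation}
and the supremum is attained at any $x$ with $T\pt xy=t$.

Further, let $g\ge h$ be real functions on $Y$ that agree wherever $T(0,y)>-\infty$, and define $H_t$ as in
Theorem~\ref{thm:main}. Put
\begin{equation}\label{eq:G}
	G(0,y)=g(y),\qquad G(x,y)=h(y)+\Phi(x,y)\quad(x>0).
\end{equation}
Then:
\begin{enumerate}
\item[(a)] $H_t(z)=\inf_{x\ge0}(G(x,z)-tx)$ for real $t$;
\item[(b)] for $t\in[-\infty,\infty)$, a vector $f$ lies below $H_t$ if and only if $xt+z\cdot f\le G(x,z)$ for
all $x\ge0$ and $z\in Y$;
\item[(c)] if $t=T\pt xy$, then $H_t(y)$ is finite and $G(x,y)=xt+H_t(y)$.
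\end{enumerate}
\end{lem}

\begin{proof}
As $dx=du/(1-u)^2$, we have $A_t(y)=\int_0^\infty(t-T\pt sy)^+\,ds$. On the other hand,
$tx-\Phi(x,y)=\int_0^x(t-T\pt sy)\,ds$, and this integrand is non-increasing. This gives \eqref{eq:conj} and the
claim about attainment.

By continuity the supremum in \eqref{eq:conj} may be taken over $x>0$, so
$\inf_{x>0}(G(x,z)-tx)=H_t(z)$. Since $H_t\le h\le g$, including $x=0$ changes nothing. This proves (a), and
hence (b) for real $t$. For $t=-\infty$ only $x=0$ imposes a constraint, and (b) holds because
$H_{-\infty}=g$.

For $x>0$, (c) follows from attainment in \eqref{eq:conj}. For $x=0$ it says that $H_t(y)=g(y)$. This is the
definition if $t=-\infty$, and otherwise $A_t(y)=0$ and $g(y)=h(y)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Treating $p=e_0$ separately and multiplying the propriety inequality at $p=\pt xz$ by $1+x$, we see that
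propriety amounts to $T\le T(e_0)$ together with
\begin{equation}\label{eq:proper}
	xT\pt xz+z\cdot F\pt xz\ge xT(q)+z\cdot F(q)\qquad(x\ge0,\ z\in Y,\ q\in\Delta).
\end{equation}

Suppose first that $T$ is admissible and that $h$ and $g$ are as in the statement; $g=h$ is always allowed.
Every $H_t$ is convex, so the supporting vectors exist by Lemmas~\ref{lem:support} and~\ref{lem:conj}(c), and
$(-\infty,\dots,-\infty)$ is a possible value of $F(e_0)$. Make any such choices, and define $G$ by
\eqref{eq:G}. The left side of \eqref{eq:proper} equals $G(x,z)$ by Lemma~\ref{lem:conj}(c), and the right side
is at most $G(x,z)$ by Lemma~\ref{lem:conj}(b). Admissibility gives $T\le T(e_0)$. Since $G$ is finite, $(T,F)$
is finite on the interior of $\Delta$. So $F$ is a completion. It determines $G$, and hence $h$ and $g$.

Now let $T$ be arbitrary and let $F$ be a completion. Let $G(x,z)$ denote the left side of \eqref{eq:proper},
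which is finite. The right side respects convex combinations of the pair $(x,z)$, and equality holds at
$q=\pt xz$. Hence $G$ is convex on $[0,\infty)\times Y$. Moreover, \eqref{eq:proper} gives
\begin{equation}\label{eq:subgr}
	G(x',y)\ge G(x,y)+(x'-x)T\pt xy\qquad(x'\ge0)
\end{equation}
whenever $T\pt xy$ is finite, and in particular whenever $x>0$. Adding this to the inequality with $x$ and $x'$
exchanged, and using $T\le T(e_0)$, we find that $T(\cdot,y)$ is non-decreasing on $[0,1]$. A convex function on
an open interval is an indefinite integral of any selection of its subgradients, so
$$
	G(x,y)-G(\varepsilon,y)=\int_\varepsilon^xT\pt sy\,ds\qquad(0<\varepsilon<x).
$$

Put $g(y)=G(0,y)$. By \eqref{eq:proper} with $x=0$ we have $y\cdot F\pt\varepsilon y\le g(y)$, and so
$$
	G(\varepsilon,y)\le\varepsilon T(e_0)+g(y).
$$
The integrals above are therefore bounded below as $\varepsilon\to0$. As $T$ is bounded above, it follows that
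$T$ is admissible. It also follows that $h(y)=\lim_{\varepsilon\to0}G(\varepsilon,y)$ exists and is finite, that
$h\le g$, and that \eqref{eq:G} holds. If $T(0,y)$ is finite, \eqref{eq:subgr} at $x=0$ gives $h(y)\ge g(y)$.
Thus Lemma~\ref{lem:conj} applies to $G$.

The functions $g$ and $h$ are convex because $G$ is. For real $t$, Lemma~\ref{lem:conj}(a) shows that $h-A_t$ is
the infimum over $x$ of a jointly convex function, so it too is convex. Hence $h$ is a control. By
\eqref{eq:proper} and Lemma~\ref{lem:conj}(b), $F(q)$ lies below $H_{T(q)}$ for all $q$. If $q=\pt xy$, then
Lemma~\ref{lem:conj}(c) gives $y\cdot F(q)=H_{T(q)}(y)$. So $F$ has the stated form.

We have shown that $T$ has a completion exactly when it is admissible and has a control.
Lemma~\ref{lem:control} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
(a) The argument is modeled on the classical description of differences of convex functions on an interval by
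sums of changes of slope~\cite{RV}. Call a function convex \emph{on} $\pi$ if it satisfies the convexity
inequality at all triples of points of $\pi$. For real-valued $h$ we claim that
\begin{equation}\label{eq:discrete}
	h-A_t\text{ is convex on $\pi$ for all }t\iff\delta_jh\ge d_j\text{ for all }j.
\end{equation}
The right side says precisely that each $h-A_t$ satisfies the inequality at consecutive triples. Assume this.
If $A_t$ is finite at some inner point of $\pi$, it is finite at the neighboring points, and so on all of $\pi$.
The successive slopes of $h-A_t$ are then non-decreasing, which gives convexity on $\pi$. If $A_t$ is infinite
at all inner points, there is nothing to check. This proves \eqref{eq:discrete}.

Both \eqref{eq:variation} and the existence of a control make every $d_j$ finite for every partition, so we may
assume this. Put $\Gamma(y,z)=\min(y,z)-yz$ and $W_\pi(y)=\sum_j\Gamma(y,z_j)d_j$. The function $W_\pi$ is
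concave, is affine between the points of $\pi$, vanishes at $0$ and $1$, and has $\delta_jW_\pi=-d_j$. So the
right side of \eqref{eq:discrete} says that $h+W_\pi$ is convex on $\pi$.

Let $\rho$ refine $\pi$. By \eqref{eq:discrete} for $\rho$, each $-W_\rho-A_t$ is convex on $\rho$, and hence on
$\pi$. By \eqref{eq:discrete} for $\pi$, the function $W_\pi-W_\rho$ is convex on $\pi$. As it vanishes at the
endpoints, $W_\pi\le W_\rho$ on $\pi$, and then on $[0,1]$ by concavity of $W_\rho$. Thus $W_\pi$ increases
under refinement to $W=\sup_\pi W_\pi$. Since
$$
	\Gamma(y,z)\le z(1-z)\le2\Gamma(1/2,z),
$$
condition \eqref{eq:variation} holds if and only if $W$ is finite.

If $W$ is finite, pass to the limit along the partitions containing three given points. This shows that every
$-W-A_t$ is convex. So $-W$ is a control, and so is $\psi-W$ for every real-valued convex $\psi$. If instead we
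start with a control $h$, then $h+W_\pi$ is convex on $\pi$, whence
$$
	W_\pi(y)\le(1-y)h(0)+yh(1)-h(y)\qquad(y\in\pi).
$$
So $W$ is finite, and in the limit $h+W$ is convex. The last display also shows that $-W$ is the largest control
vanishing at $0$ and $1$. By Lemma~\ref{lem:control}, $W=V$.

(b) For $s<\tau$ the function $X_s$ is finite. It is convex, because $\{T\ge s\}$ is convex and
$\pt{\lambda x'+(1-\lambda)x''}{\lambda y'+(1-\lambda)y''}$ lies on the segment from $\pt{x'}{y'}$ to
$\pt{x''}{y''}$. So the integrand $I_s(y)$ in the definition of $J$ is non-negative and concave in $y$. In
particular, $J$ is finite everywhere if it is finite at $\bar y$. By Tonelli's theorem,
$A_t=\int_{-\infty}^tX_s\,ds$ for $t\le\tau$. This is finite for $t<\tau$, since for each $y$ we have
$t\le T(u,y)$ for some $u<1$.

If $J$ is finite, then for $-\infty\le t<\tau$ the function
$$
	-J(y)-A_t(y)=-\int_t^\tau I_s(y)\,ds-\sum_jy_jA_t(e_j)
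$$
is convex. The case $t=\tau$ follows by a monotone limit, and $A_t\equiv\infty$ for $t>\tau$. So $-J$ is a
control, and it vanishes at the vertices. If $h$ is any control vanishing at the vertices, convexity of $h-A_t$
gives
$$
	\int_{-\infty}^tI_s(y)\,ds=\sum_jy_jA_t(e_j)-A_t(y)\le-h(y)\qquad(t<\tau),
$$
so $J\le-h<\infty$. Now apply Lemma~\ref{lem:control} and Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cont}]
We have $A_t+B_t=A_\tau$ for real $t\le\tau$. Also, if $A_\tau(y)$ is finite, then $T(u,y)\to\tau$ as $u\to1$,
and monotone convergence gives
\begin{equation}\label{eq:limit}
	A_{T(u,y)}(y)\to A_\tau(y).
\end{equation}

Let $F$ be a radially continuous completion, with control $h$. The finite vector $F(e_0)$ lies below $h-A_\tau$,
so $A_\tau$ is finite. Letting $u\to1$ in $y\cdot F(u,y)=h(y)-A_{T(u,y)}(y)$ yields
$h(y)=y\cdot F(e_0)+A_\tau(y)$. Therefore
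\begin{equation}\label{eq:HB}
	H_t(y)=y\cdot F(e_0)+B_t(y)\qquad(-\infty<t\le\tau),
\end{equation}
and $B_t$ is finite and convex.

Suppose instead that every $B_t$ is finite and convex. Taking $t=T(1/2,y)$ shows that $A_\tau(y)$ is finite. The
function $A_\tau-A_t$ equals $B_t$ for real $t\le\tau$, is the increasing limit of these functions for
$t=-\infty$, and is identically $-\infty$ for $t>\tau$. So $A_\tau$ is a control. Apply Theorem~\ref{thm:main}
with $g=h=A_\tau$ and $F(e_0)=0$. The resulting completion is radially continuous by \eqref{eq:limit}.

Finally, let $F$ be any radially continuous completion, let $S=(T,F)$ be continuous at the interior point
$p=(u,y)$, and let $t=T(p)$. Suppose $f$ supports $H_t$ at $y$, and put $\sigma=(t,f)$. By
Theorem~\ref{thm:main}, the rule stays proper if $S(p)$ is replaced by $\sigma$. Adding two propriety
inequalities gives $(q-p)\cdot(S(q)-\sigma)\ge0$ for interior $q$. Take $q=p+\varepsilon v$ with $\sum_iv_i=0$,
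divide by $\varepsilon>0$ and let $\varepsilon\to0$. We get $v\cdot(S(p)-\sigma)\ge0$ for all such $v$, so the
coordinates of $S(p)-\sigma$ are all equal. As $p\cdot\sigma=p\cdot S(p)$, they vanish.

Thus $F(p)$ is the only vector supporting $H_t$ at $y$. Equivalently, it is the only subgradient at $y$ of the
homogeneous extension of $H_t$. A convex function with a unique subgradient at a point is differentiable there
\cite[Theorem~25.1]{Rockafellar}, and the formula follows from \eqref{eq:HB}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:several}]
Read the products $xt$ and $xT$ above as inner products. Propriety now amounts to (ii) together with
\eqref{eq:proper} for $x\in[0,\infty)^k$.

By Rockafellar's theorem \cite[Theorem~24.8]{Rockafellar}, (i) holds if and only if for each $y$ there is a real
convex function $\Phi(\cdot,y)$ on $[0,\infty)^k$ having $T\pt xy$ as a subgradient at every $x$. Along a ray
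from the origin such a function is convex with a finite subgradient at the endpoint, and so is continuous there.
Hence it is unique once we require $\Phi(0,y)=0$, and
$$
	\Phi(rw,y)=\int_0^rw\cdot T\pt{sw}y\,ds\qquad(w\in E,\ r\ge0),
$$
with a non-decreasing integrand. Maximizing first along each ray gives \eqref{eq:conj} for $t\in\R^k$, and the
subgradient inequality gives attainment at $x$ when $t=T\pt xy$. So for any real function $h$, statements
(a)--(c) of Lemma~\ref{lem:conj} hold for $t\in\R^k$, with $G=h+\Phi$ and $H_t=h-A_t$.

Let $F$ be a completion, and let $G$ be the left side of \eqref{eq:proper}. Then (ii) holds, $G$ is convex, and
\eqref{eq:subgr} holds at every $x$. So (i) holds, and $G=h+\Phi$ with $h=G(0,\cdot)$ convex. By (a), $h$ is a
control, and by (b) and (c), $F$ has the stated form. In the other direction, given (i), (ii) and a control $h$,
an $F$ of the stated form exists by (c) and Lemma~\ref{lem:support}. Any such $F$ satisfies \eqref{eq:proper},
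with a finite left side, by (b) and (c), and so is a completion. The remaining claims follow from
Lemma~\ref{lem:control} and the proof of Theorem~\ref{thm:explicit}(a). Those arguments use only that the $A_t$
form a family of $[0,\infty]$-valued functions containing $0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cont}]
Uniqueness and necessity follow from Theorems~\ref{thm:main} and~\ref{thm:cont}, as the interior of $\Delta$ is
dense. For sufficiency, take a completion with $g=h=A_\tau$. Then $H_t=B_t$ for real $t\le\tau$, so on the
interior this completion is the given gradient. Extend the gradient continuously to $\Delta$. The propriety
inequality extends with it.
\end{proof}

Below we use the quadratic rule $Q_j(y)=-|y-e_j|^2$ on $Y$, which satisfies $y\cdot(Q(y)-Q(z))=|y-z|^2$.

\begin{proof}[Proof of Corollary~\ref{cor:strict}]
If $T(\cdot,y)$ is not strictly increasing, then $T\pt xy=T\pt{x'}y=t$ for some $0<x<x'$. Every completion has
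$y\cdot F\pt xy=H_t(y)=y\cdot F\pt{x'}y$, and strictness fails.

Otherwise, take a completion, add $Q(y)$ to each $F\pt xy$, and set $F(e_0)=(-\infty,\dots,-\infty)$. Let
$p\ne q$. The propriety inequality is strict if $p=e_0$ or $q=e_0$. If $p=\pt xy$ and $q=\pt{x'}z$ with
$z\ne y$, then $Q$ makes it strict. Suppose $z=y$. If $T(q)=-\infty$, then $x'=0<x$ and $p\cdot S(q)=-\infty$.
If $T(q)$ is finite, then by \eqref{eq:G} the two sides of \eqref{eq:proper} differ by at least
$\int_{x'}^x(T\pt sy-T\pt{x'}y)\,ds>0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dist}]
Theorem~\ref{thm:explicit}(b) applies with $\tau=0$. For $s<0$ let $r_s=\sup\{r:\phi(r)\le-s\}\in(0,\infty]$.
Since $|\pt xy-e_0|=|y-e_0|/(1+x)$, we have $X_s(y)=(|y-e_0|/r_s-1)^+$. Now $|e_j-e_0|=\sqrt2$, while
$b=|\bar y-e_0|=\sqrt{1+1/m}<\sqrt2$. So the integrand of $J(\bar y)$ differs from $(\sqrt2/b-1)X_s(\bar y)$ by
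a bounded amount, and both vanish for $s<-\phi(\sqrt2)$. Hence $J(\bar y)$ is finite if and only if
$$
	\int_{-\infty}^0X_s(\bar y)\,ds=A_0(\bar y)=\int_0^1\frac{\phi(bv)}{v^2}\,dv
$$
is finite.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dc}]
Here $A_t$ is $0$ for $t\le0$, is $tX$ for $0\le t\le1$, and is $\infty$ for $t>1$. So $h$ is a control if and
only if $h$ and $h-X$ are both convex.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
(a) We use the familiar device of adding a large multiple of a strictly proper rule (compare~\cite{JPZ}).
Enlarge the finite set $P$ so that it contains $e_0$ and some other point. On $P$ define $S=(T,F)$ by
$F_j(e_0)=-\infty$ and
$$
	F_j\pt xy=KQ_j(y)-A_{T\pt xy}(y).
$$
The propriety inequalities involving $e_0$ are clear. Those between points with the same $y$ follow from
\eqref{eq:conj}. The finitely many others hold once $K$ is large. For $q\notin P$, let $S(q)=S(p)$ for some
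$p\in P$ maximizing $q\cdot S(p)$. The result is a proper scoring rule.

(b) Let $\eta(q)=q_1/(1-q_0)$, and let $\beta$ be a smooth function with compact support in the interior of
$\Delta$ and $\beta(p)=1$. For a small fixed $\varepsilon>0$, the functions
$$
	|q|^2+\varepsilon N^{-2}\beta(q)\sin\bigl(N(\eta(q)-\eta(p))\bigr),\qquad N=1,2,\dots,
$$
are all convex. Let $(T^N,F^N)$ come from them by \eqref{eq:savage}, and let $(T,F)$ come from $|q|^2$. As
$\eta$ is constant along the direction $e_0-q$, we have $\sup|T^N-T|=O(N^{-2})$. On the other hand,
$$
	F_1^N(p)-F_1(p)=\frac{\varepsilon}{N}\cdot\frac{1-p_0-p_1}{(1-p_0)^2},
$$
and $1-p_0-p_1>0$ because $m\ge2$.

(c) This rests on the fact that symmetric matrices need not have least upper bounds~\cite{Kadison}. Take
$X(y)=1+y_1^2-y_2^2$ in Corollary~\ref{cor:dc}. Both $h_1=y_1^2$ and $h_2=(\sqrt2y_1+y_2)^2$ are controls, since
$$
	h_1-X=y_2^2-1,\qquad h_2-X=(y_1+\sqrt2y_2)^2-1.
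$$
Suppose $h_0$ is a control with $h_1-h_0$ and $h_2-h_0$ convex, and put $\psi=h_1-h_0$. Work on a small
rectangle, in the coordinates $y_1,y_2$, inside the face spanned by $e_1,e_2,e_3$. The convex functions $\psi$
and $h_0$ add up to $y_1^2$, so $\psi$ is affine in $y_2$. The convex functions $\psi$ and $h_0-X$ add up to
$y_2^2-1$, so $\psi$ is affine in $y_1$. Thus $\psi$ is an affine function plus a multiple of $y_1y_2$, and by
convexity the multiple is zero. But then $h_2-h_0=y_1^2+2\sqrt2y_1y_2+y_2^2+\psi$ is not convex, a
contradiction.
\end{proof}

\end{document}
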